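# A short proof of differentially private exact recovery for stochastic block models

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen and Vullikanti (2024) showed that the stability mechanism, applied to a semidefinite program (SDP), exactly recovers two communities of unequal size under edge differential privacy. Their proof establishes four concentration conditions and follows each of them through $O(\log n)$ edge changes. We prove their theorem, for the same mechanism, by estimating one eigenvalue on the input graph. Changing $k$ edges moves the spectral gap of the dual certificate by at most $k+1$, and this gap is controlled deterministically by the signed degrees and the spectral norm of the noise. We also give short proofs for their censored and general models and for polynomial running time. Some of the printed hypotheses need correction, as we show by counterexamples.

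## 1 Introduction

In a stochastic block model (SBM), $n$ vertices are split into hidden clusters. Pairs of vertices are joined independently, with probability $p=a\log n/n$ inside a cluster and $q=b\log n/n$ otherwise. *Exact recovery* asks for the whole partition. For two clusters of any given proportions, an SDP achieves it down to the information-theoretic threshold (Hajek et al., 2016b).

When the edges are sensitive, the output should also be differentially private (DP). The stability mechanism ensures this by releasing the SDP solution only after a noisy test indicates that many edges would have to change to alter it. Privacy is then automatic. The work lies in proving that, on a typical graph, the solution survives a prescribed multiple of $\log n$ arbitrary edge changes. Nguyen and Vullikanti (2024), henceforth NV, carry out this analysis for three SBMs. Their main result, Theorem 1, concerns two clusters of unequal size.

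### 1.1 Our contributions

We give a short proof of NV's main theorem in Sections 2, 3 and 4.1. The only substantial result we import is the standard spectral norm bound for a random graph, which NV also use.

| Task | NV | This paper |
|---|---|---|
| Nearby graphs | Four conditions, each shown to persist | One Laplacian inequality (Lemma 3) |
| Unequal cluster sizes | Moment computations and two uses of Talagrand's inequality | A deterministic estimate (Lemma 4) |
| Degree tails | Large deviation exponent for a difference of binomials, with a case analysis | One Chernoff parameter for both clusters (Lemma 5) |
| Running time | Oracles, parameter estimation, a second privacy proof | The same mechanism, evaluated lazily (Section 5) |

Our Theorems 1–4 correspond to NV's Theorems 1–4.

- *Binary Asymmetric.* We prove NV's theorem under a weaker hypothesis. NV write their condition in two forms, using functions $h$ and $\tilde h$, and call the forms equivalent. The function $\tilde h$ lacks an absolute value, and where this matters the $\tilde h$ statement can fail. We prove the $h$ statement in full. It is the form their proof uses.
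- *Binary Censored.* The printed condition is insufficient. We prove a corrected one, which is sharp for this mechanism.
- *General Structure.* We prove NV's theorem under a weaker hypothesis, after restoring a range restriction that their proof uses implicitly.
- *Running time.* In all three models the mechanism can be run in polynomial time with high probability, without knowing the edge probabilities.

Appendix A proves that the corrections are needed. Nothing else depends on it.

### 1.2 Related work

Seif et al. (2022) first applied the stability mechanism of Thakurta and Smith (2013) to SBMs, for clusters of equal size. NV extend their method of persistent concentration conditions. Chen et al. (2023) and Cohen-Addad et al. (2026) give other efficient private algorithms for two equal clusters, with conditions that are not sharp in the constants. Seif et al. (2024) study private change detection in censored models, and Klopp and Zadik (2026) study node privacy.

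We borrow several tools. The signed Laplacian certificate appears in Abbe et al. (2014) and Bandeira (2018). The multiplier $\lambda$ and the direction $y$ in Section 4.1 are those of Hajek et al. (2016b). Lemma 3 uses the classical comparison of a graph Laplacian with that of a complete graph (Anderson and Morley, 1985). The rank-one certificate blocks in Section 4.3 follow Perry and Wein (2015) and Iguchi et al. (2017). Testing a sufficient condition before resorting to exhaustive search is NV's idea.

## 2 Preliminaries

Fix constants $\epsilon,c>0$, and put
$$L=\log n,\qquad \delta=n^{-c},\qquad x=c/\epsilon .$$
We write *w.h.p.* for "with probability $1-n^{-\Omega(1)}$", $J$ for the all-ones matrix, and $\|\cdot\|$ for the Euclidean or spectral norm.

**Stochastic block models.** Let $p=aL/n$ and $q=bL/n$ for constants $a>b>0$. The graph $G$ has adjacency matrix $A$.

1. *Binary Asymmetric.* The clusters have sizes $K=\lfloor\rho n\rfloor$ and $n-K$, where $0<\rho\le 1/2$ and $\bar\rho=1-\rho$. The vector $\sigma$ is $+1$ on the first cluster and $-1$ on the second. The cluster matrix is $Y^*=\sigma\sigma^\top$.
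2. *Binary Censored.* Here $\sigma\in\{\pm1\}^n$ is arbitrary, $Y^*=\sigma\sigma^\top$, and $\xi\in[0,1/2]$. Independently for $i<j$, the product $A_{ij}\sigma_i\sigma_j$ equals $1,-1,0$ with probabilities $p(1-\xi),\,p\xi,\,1-p$.
3. *General Structure.* There are $r$ clusters $C_\ell$, with sizes $K_\ell=\rho_\ell n$ and indicator vectors $\mathbf 1_\ell$, and a set $C_0$ of outliers. The numbers $r\ge2$ and $\rho_\ell>0$ are fixed. Pairs within one of $C_1,\dots,C_r$ have edge probability $p$, and all other pairs have $q$. The cluster matrix is $Z^*=\sum_{\ell=1}^r\mathbf 1_\ell\mathbf 1_\ell^\top$.

**Privacy model.** The distance between two graphs is the number of pairs $i<j$ on which their matrices differ. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(G)\in E]\le e^\epsilon\Pr[\mathcal M(G')\in E]+\delta$ for all events $E$ and all $G,G'$ at distance one.

**Stability mechanism.** Given a function $f$, call $G$ *$k$-stable* if $f$ is constant on the graphs within distance $k$ of $G$. Let $d_f(G)$ be the largest such $k$. The mechanism $\mathcal M^f_{\rm Stbl}$ draws $N$ with Laplace density $\frac\epsilon2e^{-\epsilon|t|}$. It outputs $f(G)$ if
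$$d_f(G)+N>\log(1/\delta)/\epsilon=xL,$$
and outputs $\perp$ otherwise. The next lemma is standard.

**Lemma 1.** *$\mathcal M^f_{\rm Stbl}$ is $(\epsilon,\delta)$-DP. If $d_f(G)\ge(x+\eta)L$ with $\eta>0$, it outputs $f(G)$ with probability at least $1-n^{-\epsilon\eta}$.*

*Proof.* Let $G,G'$ be at distance one. Their values of $d_f$ differ by at most one, so the densities of $d_f+N$ agree within a factor $e^\epsilon$. This gives privacy if $f(G)=f(G')$. Otherwise $d_f(G)=d_f(G')=0$, and both outputs are $\perp$ with probability $1-\delta/2$. The last claim holds because $\Pr[N\le-\eta L]=n^{-\epsilon\eta}/2$. ∎

**Spectral norm.** We use Theorem 5 of Hajek et al. (2016a):

> Let $X$ be a symmetric $n\times n$ matrix with zero diagonal whose entries above the diagonal are independent, $[0,1]$-valued, and of mean at most $p$. Suppose $c_0\log n/n\le p\le1-c_1$ for constants $c_0,c_1>0$. For every $t>0$ there is a constant $C$ such that $\|X-\mathbb EX\|\le C\sqrt{np}$ with probability at least $1-n^{-t}$.

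Let $\bar A$ be $\mathbb EA$ with its diagonal filled in so that it is constant on blocks. This changes the matrix by at most $p$ in norm. Put $W=A-\bar A$ and $\omega=\|W\|$. In each model,
$$\omega=O(\sqrt L)\quad\text{w.h.p.}\tag{1}$$
In the censored model, apply the theorem separately to the positive and negative parts of $A$.

**Degree tails.** A sum of independent $\{-1,0,1\}$-valued variables has *type* $(\mu,\nu)$ if the expected numbers of terms equal to $1$ and to $-1$ are $(\mu+o(1))L$ and $(\nu+o(1))L$. Define
$$\Lambda(\mu,\nu,t)=\sup_{s\ge0}\big\{\mu(1-e^{-s})+\nu(1-e^{s})-st\big\}.$$

**Lemma 2.** *If $X$ has type $(\mu,\nu)$ and $\Lambda(\mu,\nu,t)>1$, then $\Pr[X\le(t+\eta)L]\le n^{-1-\Omega(1)}$ for some constant $\eta>0$.*

*Proof.* Fix an $s$ for which the expression in braces exceeds $1$. Markov's inequality and $1+z\le e^z$ give
$$\Pr[X\le(t+\eta)L]\le n^{s(t+\eta)}\,\mathbb Ee^{-sX}\le n^{s(t+\eta)-\mu(1-e^{-s})-\nu(1-e^s)+o(1)}.$$
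Take $\eta$ small. ∎

## 3 Exact Recovery under Differential Privacy

In both binary models, $SDP(G)$ maximizes $\langle A,Y\rangle$ over matrices $Y\succeq0$ with unit diagonal. The asymmetric model has the additional constraint $\langle J,Y\rangle=(n-2K)^2$. Ties are broken by any fixed rule. This section reduces the stability of $SDP$ to one eigenvalue.

**The signed Laplacian.** For a symmetric matrix $M$, let
$$\mathcal L(M)=\operatorname{diag}\big(\sigma_i(M\sigma)_i\big)-M.$$
This is linear in $M$, and $\mathcal L(M)\sigma=0$. Expanding both sides shows that, for every vector $v$ and every $Y$ with unit diagonal,
$$v^\top\mathcal L(M)v=\sum_{i<j}M_{ij}\sigma_i\sigma_j(\sigma_iv_i-\sigma_jv_j)^2,\tag{2}$$
$$\langle M,Y^*-Y\rangle=\langle\mathcal L(M),Y\rangle.\tag{3}$$
Let $\operatorname{gap}(M)$ be the minimum of $v^\top\mathcal L(M)v$ over unit vectors $v\perp\sigma$.

**Lemma 3 (a gap gives stability).** *Let $G$ be any input, and let $\sigma$ be any sign vector for which $Y^*=\sigma\sigma^\top$ is feasible. Suppose that*

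- *in the asymmetric model, $\operatorname{gap}(A-\lambda J)>k+1$ for some $\lambda\in\mathbb R$;*
- *in the censored model, $\operatorname{gap}(A)>2(k+1)$.*

*Then $Y^*$ is the unique SDP optimum for every graph within distance $k$ of $G$.*

*Proof.* Consider the asymmetric model, and let $A'$ be within distance $k$ of $A$. The changed pairs form a graph with at most $k$ edges, so each of its components $C$ has at most $k+1$ vertices. By (2), with $z_i=\sigma_iv_i$,
$$|v^\top\mathcal L(A'-A)v|\le\sum_C\sum_{\{i,j\}\subseteq C}(z_i-z_j)^2\le\sum_C|C|\sum_{i\in C}z_i^2\le(k+1)\|v\|^2.$$
Hence $S'=\mathcal L(A'-\lambda J)$ is positive semidefinite with kernel $\mathbb R\sigma$.

Every feasible $Y$ has $\langle J,Y^*-Y\rangle=0$, so (3) gives $\langle A',Y^*-Y\rangle=\langle S',Y\rangle\ge0$. Equality forces $Y$ to be a multiple of $\sigma\sigma^\top$, and the diagonal then gives $Y=Y^*$.

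In the censored model take $\lambda=0$. An entry can now change by $2$, which doubles the bound. ∎

## 4 Stability analyses for SBMs

### 4.1 Binary Asymmetric

For $\lambda\in\mathbb R$, define the signed degrees
$$d_i=\sigma_i\big((A-\lambda J)\sigma\big)_i=\sum_jA_{ij}\sigma_i\sigma_j+\lambda(n-2K)\sigma_i.$$
Only one direction orthogonal to $\sigma$ is constant on both clusters. Its entries are $O(n^{-1/2})$, so the spectral norm alone controls the noise in that direction.

**Lemma 4 (size of the gap).** *For every graph and every $\lambda$,*
$$\operatorname{gap}(A-\lambda J)\ge\min\Big\{\min_id_i,\ n(\lambda-q)\Big\}-4\omega\sqrt{n/K}.$$

*Proof.* Put $S=\mathcal L(A-\lambda J)$ and $\omega'=2\omega\sqrt{n/K}$. Let $y\perp\sigma$ be a unit vector that is constant on each cluster. Each of its values occurs at least $K$ times, so $\|y\|_\infty\le K^{-1/2}$.

Write $\bar A-\lambda J=(\lambda-q)\sigma\sigma^\top+R$, where $R$ vanishes between the clusters. On each cluster $y$ is a multiple of $\sigma$, so $\mathcal L(R)y=0$. Also $\mathcal L(\sigma\sigma^\top)y=ny$. Therefore
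$$Sy=n(\lambda-q)y+\mathcal L(W)y,\qquad \|\mathcal L(W)y\|\le\|y\|_\infty\|W\sigma\|+\|Wy\|\le\omega'.$$

Any unit vector $v\perp\sigma$ equals $ty+z$, where $z$ sums to zero on each cluster and $t^2+\|z\|^2=1$. Since $\bar Az=Jz=0$, we have $z^\top Sz=\sum_id_iz_i^2-z^\top Wz$. Thus
$$v^\top Sv\ge t^2\,n(\lambda-q)+\|z\|^2\min_id_i-\omega'(|t|+\|z\|)^2,$$
and $(|t|+\|z\|)^2\le2$. ∎

**Assumptions on the parameters.** Let $\tau=(a-b)/\log(a/b)$ and $w=\tau(1-2\rho)$, and define
$$h(t)=a\rho+b\bar\rho-\sqrt{t^2+4\rho\bar\rho ab}-\frac{|t|}{2}\log\frac{a\bar\rho}{b\rho}.$$
NV's hypotheses are
$$\sqrt a-\sqrt{b\big(1+\log\tfrac ab\big)}>\sqrt{x\log\tfrac ab},\qquad h(x-w)>1.\tag{4}$$
Our argument needs only
$$x<\tau-b,\qquad\Lambda(a\rho,\,b\bar\rho,\,x-w)>1,\qquad\Lambda(a\bar\rho,\,b\rho,\,x+w)>1.\tag{5}$$

**Lemma 5.** *Condition (4) implies (5).*

*Proof.* The first inequality in (4) gives $a>b+(b+x)\log(a/b)$, that is, $x<\tau-b$.

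Put $\mu=a\rho$, $\nu=b\bar\rho$ and $t=x-w$. The logarithmic mean $\tau$ is at most $(a+b)/2$, so $t<2\rho\tau-b\le\mu-\nu$. If $\mu\le\nu$, this gives $t^2+4\mu\nu\ge(\mu+\nu)^2$ and hence $h(t)\le0$. So $\mu>\nu$, and
$$s_0:=\tfrac12\log(\mu/\nu)\in[0,\theta],\qquad\text{where }\theta:=\tfrac12\log(a/b).$$

Let $F_1(s)$ and $F_2(s)$ be the functions whose suprema appear in (5). Since $s_0\le\frac12\log\frac{a\bar\rho}{b\rho}$,
$$F_1(s_0)=\mu+\nu-2\sqrt{\mu\nu}-s_0t\ge h(t)>1.$$
Moreover,
$$F_2(s)-F_1(s)=(1-2\rho)\big[a(1-e^{-s})+b(e^s-1)-2\tau s\big].$$
The bracket is concave on $[0,\theta]$ and vanishes at both endpoints. Hence $F_2(s_0)\ge F_1(s_0)>1$. ∎

**Theorem 1.** *In the Binary Asymmetric SBM, assume (4), or more generally (5). Then $\mathcal M^{SDP}_{\rm Stbl}$ is $(\epsilon,n^{-c})$-DP and*
$$\Pr[\mathcal M^{SDP}_{\rm Stbl}(G)\ne Y^*]=n^{-\Omega(1)}.$$

*Proof.* Take $\lambda=\tau L/n$. Then
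$$d_i=\sum_jA_{ij}\sigma_i\sigma_j+\sigma_i(w+o(1))L.$$
The sum has type $(a\rho,b\bar\rho)$ on the first cluster and type $(a\bar\rho,b\rho)$ on the second. By (5), Lemma 2 and a union bound, there is a constant $\eta>0$ such that w.h.p.
$$\min_id_i\ge(x+2\eta)L\qquad\text{and}\qquad n(\lambda-q)=(\tau-b)L\ge(x+2\eta)L.$$
Lemma 4 and (1) now give $\operatorname{gap}(A-\lambda J)\ge(x+2\eta)L-O(\sqrt L)$ w.h.p. By Lemma 3, $SDP(G)=Y^*$ and $G$ is $\lceil(x+\eta)L\rceil$-stable. Apply Lemma 1. ∎

This completes the proof of the main theorem. One consequence is a single condition that works for all cluster proportions.

**Corollary 1.** *The conclusion of Theorem 1 holds for every $\rho\in(0,1/2]$ if*
$$(\sqrt a-\sqrt b)^2>2+\frac c\epsilon\log\frac ab.$$

*Proof.* We have $F_1(\theta)=F_2(\theta)=\frac12(\sqrt a-\sqrt b)^2-\theta x>1$. Also $\theta\le\sqrt{a/b}-1$, so $2\theta(\tau-b)=a-b-2\theta b\ge(\sqrt a-\sqrt b)^2>2\theta x$. Thus (5) holds. ∎

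### 4.2 Censored Binary

**Theorem 2.** *In the Binary Censored SBM, if $\Lambda\big(a(1-\xi),\,a\xi,\,2x\big)>1$, then $\mathcal M^{SDP}_{\rm Stbl}(G)=Y^*$ w.h.p.*

*Proof.* Here $\bar A=(1-2\xi)p\,\sigma\sigma^\top$ annihilates every $v\perp\sigma$. Hence $\operatorname{gap}(A)\ge\min_id_i-\omega$, where $d_i=\sum_jA_{ij}\sigma_i\sigma_j$ has type $(a(1-\xi),a\xi)$. Lemma 2, a union bound and (1) give a constant $\eta>0$ with $\operatorname{gap}(A)\ge2(x+2\eta)L$ w.h.p. Apply Lemma 3 with $k=\lceil(x+\eta)L\rceil$, and then Lemma 1. ∎

At $x=0$ the condition becomes the non-private threshold $a(\sqrt{1-\xi}-\sqrt\xi)^2>1$. Appendix A shows that the mechanism fails when the inequality in Theorem 2 is strictly reversed.

### 4.3 General Structure

Now $SDP(G)$ maximizes $\langle A,Z\rangle$ subject to
$$Z\succeq0,\qquad Z_{ij}\ge0,\qquad Z_{ii}\le1,\qquad\operatorname{tr}Z=\sum_\ell K_\ell,\qquad\langle J,Z\rangle=\sum_\ell K_\ell^2.$$
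Cluster indices $\ell,m$ range over $1,\dots,r$. Let $K=\min_\ell K_\ell=\rho_{\min}n$. The role of the gap is played by $\operatorname{sep}(A)=K(\pi_{\rm in}-\pi_{\rm out})$, where
$$\pi_{\rm in}=\min_{\ell,\ i\in C_\ell}\frac{(A\mathbf 1_\ell)_i}{K_\ell},\qquad\pi_{\rm out}=\max\Big\{q,\ \max_{\ell,\ i\notin C_\ell}\frac{(A\mathbf 1_\ell)_i}{K_\ell}\Big\}.$$

**Lemma 6.** *Take any graph $G$, any clusters for which $Z^*$ is feasible, and any reals $p,q$. Put $\bar A=qJ+(p-q)Z^*$, $W=A-\bar A$ and $\omega=\|W\|$. If*
$$\operatorname{sep}(A)>k+2r(\omega+\sqrt{2k}),$$
*then $Z^*$ is the unique SDP optimum for every graph within distance $k$ of $G$.*

*Proof.* A change within a cluster affects only $\pi_{\rm in}$, and any other change affects only $\pi_{\rm out}$. Either effect is at most $1/K$. So $k$ changes lower $\operatorname{sep}$ by at most $k$. They raise $\omega$ by at most their Frobenius norm $\sqrt{2k}$. It therefore suffices to treat $k=0$.

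Let $\lambda=(\pi_{\rm in}+\pi_{\rm out})/2\ge q$ and $\gamma=\operatorname{sep}(A)/2>r\omega$. Put $M=A-\lambda J$ and $u^\ell=M\mathbf 1_\ell$. The entries of $u^\ell$ are at least $\gamma$ on $C_\ell$ and at most $-\gamma$ elsewhere. For $\ell\ne m$, it follows that
$$T_{\ell m}:=-\mathbf 1_\ell^\top M\mathbf 1_m\ge\gamma\max(K_\ell,K_m).$$
Let $D$ be diagonal, with $D_{ii}=u_i^\ell$ on $C_\ell$ and $D_{ii}=\gamma$ on $C_0$. Let $B$ be symmetric and zero within each of $C_0,\dots,C_r$, with the remaining entries
$$B_{ij}=\frac{u_i^mu_j^\ell}{T_{\ell m}}\quad(i\in C_\ell,\ j\in C_m),\qquad B_{ij}=-\frac{u_i^m}{K_m}\quad(i\in C_0,\ j\in C_m).$$
These entries are positive, and $(B\mathbf 1_m)_i=-u_i^m$ for $i\notin C_m$. Hence $S=D-M-B$ annihilates every $\mathbf 1_m$.

Let $z$ be a unit vector orthogonal to all the $\mathbf 1_\ell$, and let $z_\ell$ be its part supported on $C_\ell$. Then $z^\top Mz=z^\top Wz+(q-\lambda)z^\top Jz\le\omega$. The outlier blocks contribute nothing to $z^\top Bz$, because each $z_m$ sums to zero. Also $|z_\ell^\top u^m|=|z_\ell^\top W\mathbf 1_m|\le\omega\sqrt{K_m}\|z_\ell\|$. Thus
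$$z^\top Bz=\sum_{\ell\ne m}\frac{(z_\ell^\top u^m)(z_m^\top u^\ell)}{T_{\ell m}}\le\frac{\omega^2}{\gamma}\sum_{\ell\ne m}\|z_\ell\|\|z_m\|\le(r-1)\omega.$$
So $z^\top Sz\ge\gamma-r\omega>0$. Therefore $S\succeq0$, with kernel spanned by the $\mathbf 1_\ell$.

For feasible $Z$, the two equality constraints and $\langle B,Z^*\rangle=\langle S,Z^*\rangle=0$ give
$$\langle A,Z^*-Z\rangle=\sum_{i\notin C_0}(D_{ii}-\gamma)(1-Z_{ii})+\langle B,Z\rangle+\langle S,Z\rangle.$$
All three terms are nonnegative. If they all vanish, the third gives $Z=\sum_{\ell,m}c_{\ell m}\mathbf 1_\ell\mathbf 1_m^\top$, and the second gives $c_{\ell m}=0$ for $\ell\ne m$. The diagonal and trace constraints then force $Z=Z^*$. ∎

**Theorem 3.** *Let $I(\mu,t)=\mu-t\log(e\mu/t)$. In the General Structure SBM, suppose there are constants $b<\beta<\alpha<a$ with*
$$I(a,\alpha)>1/\rho_{\min},\qquad I(b,\beta)>1/\rho_{\min},\qquad\rho_{\min}(\alpha-\beta)>x.$$
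*Then $\mathcal M^{SDP}_{\rm Stbl}(G)=Z^*$ w.h.p.*

*Proof.* For $i\in C_\ell$, the sum $(A\mathbf 1_\ell)_i$ has type $(\rho_\ell a,0)$. For $i\notin C_\ell$, its negative has type $(0,\rho_\ell b)$. The relevant exponents are
$$\Lambda(\rho_\ell a,0,\rho_\ell\alpha)=\rho_\ell I(a,\alpha)>1,\qquad\Lambda(0,\rho_\ell b,-\rho_\ell\beta)=\rho_\ell I(b,\beta)>1.$$
By Lemma 2 and a union bound, w.h.p. $\pi_{\rm in}\ge\alpha L/n$ and $\pi_{\rm out}\le\beta L/n$. Then $\operatorname{sep}(A)\ge(x+2\eta)L$ for a constant $\eta>0$. Apply (1), Lemma 6 with $k=\lceil(x+\eta)L\rceil$, and Lemma 1. ∎

NV's first two conditions are our first two with
$$\alpha=b+2x/\rho_{\min},\qquad\beta=b+x(1/\rho_{\min}-1).$$
For these values $\rho_{\min}(\alpha-\beta)=x(1+\rho_{\min})>x$. So their theorem follows, and their third condition is not needed. The restriction $\alpha<a$ is absent from their statement, but it is the range in which their lower-tail estimate applies.

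## 5 Polynomial-time algorithm

Like NV, we count solving an SDP and computing eigenvalues as polynomial-time operations. Let $\Gamma=\{0,1/n,\dots,1\}$.

**Algorithm 1** (lazy evaluation of $\mathcal M^{SDP}_{\rm Stbl}$).

1. Draw $N$. Let $k$ be the least nonnegative integer with $k+N>xL$.
2. Compute $SDP(G)$. If it is a cluster matrix, use its clusters to test the hypothesis of Lemma 3 for each $\lambda\in\Gamma$. In the general model, test that of Lemma 6 for each $p,q\in\Gamma$ instead. If any test succeeds, output $SDP(G)$.
3. Otherwise, decide by exhaustive search whether $G$ is $k$-stable. Output $SDP(G)$ if it is, and $\perp$ if it is not.

**Theorem 4.** *Algorithm 1 is $(\epsilon,\delta)$-DP. Under the hypotheses of Theorem 1, 2 or 3, w.h.p. it outputs the true cluster matrix in polynomial time.*

*Proof.* The original mechanism releases $SDP(G)$ exactly when $G$ is $k$-stable. Lemmas 3 and 6 are deterministic, so a successful test proves $k$-stability on any input. Hence the algorithm and the mechanism agree for every $G$ and $N$. This gives privacy and recovery.

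In each of the three proofs, w.h.p. $SDP(G)$ is the true cluster matrix and the tested inequality holds with slack $\Omega(L)$ for all $k\le(x+\eta)L$. Rounding $\lambda,p,q$ to $\Gamma$ changes matrix entries by at most $1/n$. This changes each of $\operatorname{gap}$, $\omega$ and $\operatorname{sep}$ by at most $1$, where for $\operatorname{gap}$ we use (2). Finally, $k\le(x+\eta)L$ w.h.p. by the Laplace tail bound. So w.h.p. the algorithm stops in step 2. ∎

## 6 Conclusion

In the binary models, the eigenvalue that certifies optimality of the SDP solution also bounds its distance to instability. Private exact recovery then follows from a Chernoff bound on degrees and the usual spectral norm estimate. With more clusters, the separation between internal and external degrees plays the same role. Both quantities can be computed from the input, which also gives the running time.

## Appendix A. The printed hypotheses

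In each example below there is a constant $x'<x$ such that, with probability $1-o(1)$, at most $x'L+O(1)$ changes make the true cluster matrix non-optimal. Then either $SDP(G)$ is already wrong, or $d_{SDP}(G)\le x'L+O(1)$. So the mechanism outputs the truth with probability $o(1)$.

**Lemma 7.** *Let $X$ be a symmetric zero-diagonal matrix with independent $\{-1,0,1\}$-valued entries above the diagonal, each nonzero with probability $O(L/n)$. Suppose the rows in a set $C$ of size $\Omega(n)$ have sums of type $(\mu,\nu)$, uniformly over $C$. If $\mu,t>0$ and $\Lambda(\mu,\nu,t)<1$, then with probability $1-o(1)$ one of these sums is at most $tL$.*

*Proof.* Fix $U\subseteq C$ of size $\lfloor n/L^2\rfloor$. The sums $X_i=\sum_{j\notin U}X_{ij}$, for $i\in U$, are independent and have type $(\mu,\nu)$. For every real $s$,
$$L^{-1}\log\mathbb Ee^{sX_i}\to\mu(e^s-1)+\nu(e^{-s}-1).$$
When such a limit is finite and differentiable on $\mathbb R$, the Gärtner–Ellis theorem gives a large deviation principle for $X_i/L$, at speed $L$, whose rate is the Legendre transform of the limit (Dembo and Zeitouni, 1998, Theorem 2.3.6). Thus $\Pr[X_i\le tL]=n^{-\Lambda(\mu,\nu,t)+o(1)}$, and some $i\in U$ has $X_i\le tL$ with probability $1-o(1)$. By independence, the first such $i$ has $X_{ij}=0$ for all $j\in U$ with probability $1-O(1/L)$. ∎

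**Binary Asymmetric.** NV's $\tilde h(x)$ is $h(x-w)$ with $|x-w|$ replaced by $w-x$. The two agree when $x\le w$. For a counterexample with $x>w$, take
$$\rho=1/2,\qquad a=9/4,\qquad b=10^{-4},\qquad x=0.1.$$
The first inequality of (4) holds, and $\tilde h(x)>1.5$. Degrees have type $(1.12505,0)$, and $\Lambda(1.12505,0,0.04)<0.96$. By Lemma 7, with probability $1-o(1)$ there are vertices $i,j$ in opposite clusters, each of degree at most $0.04L$.

Delete their edges, and join $i$ to another vertex of $j$'s cluster. This takes at most $0.08L+1$ changes. Exchanging the labels of $i$ and $j$ now strictly improves the objective, so the mechanism fails.

These parameters also satisfy $\sqrt a-\sqrt b\ge\sqrt{2(1+x)}$, so they refute NV's Corollary 1 as printed. Our Corollary 1 implies theirs when $a/b<e^2$.

**Censored Binary.** Suppose $\Lambda(a(1-\xi),a\xi,2x)<1$. By continuity, the same holds with $2x$ replaced by some $t\in(0,2x)$. With probability $1-o(1)$, Lemma 7 gives a vertex with $d_i\le tL$. Reversing a correct label at $i$ lowers $d_i$ by $2$, and adding a wrongly labelled edge lowers it by $1$. So $tL/2+O(1)$ changes make $d_i<0$. Negating $\sigma_i$ then improves the objective, and the mechanism fails.

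This proves that Theorem 2 is sharp. NV assume only $x<a$ and $a(\sqrt{1-\xi}-\sqrt\xi)^2>1$. Both hold for $a=4$, $\xi=0$, $x=3$, whereas $\Lambda(4,0,6)=0$.

**General Structure.** Since $I(\mu,t)\to\infty$ as $t\to\infty$, NV's three inequalities hold for any $a>b$ once $x$ is large enough. But two fixed vertices in different clusters have degrees at most $2aL$ w.h.p. The deletion and exchange above then use at most $4aL+1$ changes, so the mechanism fails whenever $x>4a$. Hence the restriction $b+2x/\rho_{\min}<a$ cannot be omitted.
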